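\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{A Converse to the Logarithmic-Loss Theorem\\ of Multiterminal Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade and Weissman showed that, under logarithmic loss, the Berger-Tung inner bound is the rate distortion region of the two-encoder problem for every finite-alphabet source. We ask which other distortion measures have this property. We fix an alphabet of at least four letters and use one distortion measure, with a continuous Bayes envelope, at both terminals. If the bound is tight for every source, then the normalized envelope equals a fixed multiple of entropy on all two-letter distributions and is no smaller elsewhere. If the measure is also bounded, or its envelope has an analytic closed form, then it is equivalent to a multiple of logarithmic loss. This last proviso is unnecessary when the sources may include decoder side information.
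\end{abstract}

\section{Introduction}

In the multiterminal source coding problem, two encoders separately describe correlated sources to one decoder, which reproduces both within prescribed distortions. The standard method is the quantize-and-bin scheme of Berger and Tung \cite{Berger,Tung}. It is known to be optimal in several settings:
\begin{itemize}
\item When one source is reproduced losslessly \cite{BY}.
\item For Gaussian sources under squared error \cite{WTV}.
\item For full-support sources and finite distortion matrices that vanish exactly on the diagonal, at sufficiently small distortions \cite{CSX1}. For the doubly symmetric binary source under equal Hamming distortions, its sum rate is optimal over an explicit range of parameters \cite{CSX2}.
\item For all finite-alphabet sources and all distortion levels, under logarithmic loss \cite{CW}.
\end{itemize}

Only the last result restricts neither the source nor the distortion level. It suggests that other distortion measures might yield complete solutions of the same kind. The negative evidence consists of examples. Wagner, Kelly, and Altu\u{g} \cite{WKA} found a source and a distortion measure for which the encoders gain by quantizing a common component identically. Shirani and Pradhan \cite{SP} obtained gains when that component is slightly noisy.

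Logarithmic loss has been characterized before. Jiao, Courtade, Venkat, and Weissman \cite{JCVW} derived it from a data processing axiom, by reduction to the fundamental equation of information. Here the hypothesis is instead that a coding theorem holds.

Our only competitor to the Berger-Tung scheme is the common-component scheme of \cite{WKA}, and we evaluate both through convex envelopes, as in \cite{WW}. The difficulty is that a fixed alphabet leaves finitely many source parameters with which to determine an unknown, possibly nonsmooth function. We overcome this by weighting the two distortions very unequally. The heavy one selects a quantizer for the common component. The light one is then forced to satisfy functional equations.

\subsection{Our Contributions}

Throughout, the alphabet has at least four letters, the same distortion measure is used at both terminals, and its Bayes envelope is continuous. Theorem \ref{thm:general} shows that if the Berger-Tung bound is tight for every source, then the measure behaves as a single multiple of logarithmic loss on every pair of letters. Theorem \ref{thm:main} completes this to a converse of the main theorem of \cite{CW} for a class that we call regular. This class contains all bounded measures and all measures with an analytic closed-form envelope. Both results concern the original network, with no remote source, no side information, and no enlargement of the alphabet. Theorem \ref{thm:side} removes regularity when decoder side information is allowed. Without side information we do not settle every irregular measure; Section \ref{sec:example} describes what remains.

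\subsection{Organization}

Section \ref{sec:def} defines the problem and states the results. Section \ref{sec:nested} introduces the test sources. Section \ref{sec:edges} treats pairs of letters, Section \ref{sec:faces} treats the whole alphabet, and Section \ref{sec:side} adds side information. Section \ref{sec:conc} concludes. Two technical arguments are placed in the appendices.

\section{Problem Definition}\label{sec:def}

Logarithms are natural, and $h$ is the binary entropy function. Let $\Y$ be a finite alphabet. For $A\subseteq\Y$, the \emph{face} $\Delta(A)$ is the set of distributions on $A$, and $e_x$ is the point mass at $x$. A face with two letters is an \emph{edge}. The interior and boundary of a face are relative to that face.

A distortion measure is a function $d:\Y\times\hat{\Y}\to[0,\infty]$, where $\hat\Y$ is arbitrary. Its \emph{Bayes envelope} is the concave function
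\[
\Phi(p)=\inf_{\hat y}\sum_{y}p(y)d(y,\hat y),\qquad 0\cdot\infty=0 .
\]
We always assume that $\Phi$ is finite and continuous. Subtracting $\Phi(e_y)$ from $d(y,\cdot)$ only translates the rate distortion region, so we normalize $\Phi(e_y)=0$. We extend $\Phi$ and the entropy $H$ to nonnegative vectors by homogeneity of degree one. Both are then nonnegative and superadditive.

For an i.i.d.\ source $(Y_1^n,Y_2^n)$ on $\Y\times\Y$, encoder $i$ maps $Y_i^n$ to one of at most $e^{nR_i}$ messages. The decoder must produce $\hat Y_1^n,\hat Y_2^n$ with $\frac1n\sum_j\E\, d(Y_{i,j},\hat Y_{i,j})\le D_i$. Let $\mathcal{RD}^\star$ be the closure of the set of achievable $(R_1,R_2,D_1,D_2)$. The Berger-Tung region $\mathcal{RD}^i\subseteq\mathcal{RD}^\star$ is the closure of the set of vectors with
\begin{align*}
R_1&\ge I(Y_1;U_1|U_2,Q), & R_2&\ge I(Y_2;U_2|U_1,Q),\\
R_1+R_2&\ge I(Y_1,Y_2;U_1,U_2|Q), & D_i&\ge\E\,\Phi(p_{Y_i|U_1U_2Q})
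\end{align*}
for some $p(q)p(y_1,y_2)p(u_1|y_1,q)p(u_2|y_2,q)$. Both regions depend on $d$ only through $\Phi$. Unbounded $d$ causes no difficulty for achievability: by continuity, $\Phi(p)$ is approached by reproductions whose distortion is finite for every letter.

\begin{definition}
The measure $d$ is \emph{universal} if $\mathcal{RD}^i=\mathcal{RD}^\star$ for every source on $\Y\times\Y$. It is \emph{logarithmic} if $\Phi=cH$ for some $c\ge0$.
\end{definition}

The main theorem of \cite{CW} says that logarithmic measures are universal.

\begin{definition}\label{def:reg}
The measure $d$ is \emph{regular} if at least one of the following holds:
\begin{enumerate}
\item[(a)] For some $c_0\ge0$, $\Phi-c_0H$ is the envelope of a bounded distortion measure.
\item[(b)] $\Phi$ is real-analytic in the interior of each face and is definable in the real exponential field.
\end{enumerate}
\end{definition}

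Definability holds for any formula built from arithmetic operations, powers, exponentials, and logarithms.

\begin{theorem}\label{thm:general}
Let $|\Y|\ge4$. If $d$ is universal, then there is $c\ge0$ such that $\Phi=cH$ on every edge and $\Phi\ge cH$ on $\Delta(\Y)$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $|\Y|\ge4$ and let $d$ be regular. Then $d$ is universal if and only if it is logarithmic. If it is not logarithmic, then the Berger-Tung bound fails to be tight on a nonempty open set of full-support sources. There is also one source for which no finite-letter extension of the bound is tight.
\end{theorem}

The $k$-letter extension is the bound applied to blocks of $k$ symbols, with rates divided by $k$.

\section{Nested Sources}\label{sec:nested}

\subsection{Two Coding Schemes}

Fix disjoint nonempty sets $A_0,A_1\subseteq\Y$, and let $a\in\Delta(A_0)$ and $b\in\Delta(A_1)$. Write
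\[
p_\tau=(1-\tau)a+\tau b .
\]
Let $Y_1=X\sim p_t$ and $K=1\{X\in A_1\}$. Let $Y_2$ be one of two fixed letters according to the value of $K$, and let $\varphi(\tau)$ be the envelope on the edge joining these letters. We call this a \emph{nested source}.

A \emph{two-stage scheme} is a pair of channels $p(w|k)$ and $p(u|x,w)$. It is a \emph{product scheme} if the second channel does not depend on $w$. Let $p_{WU}$ be the posterior of $X$, and let $T=\Pr(K=1|W)$. Then the posterior of $X$ given $W$ is $p_T$.

Every two-stage scheme achieves $R_2=I(K;W)$ and $R_1=I(X;U|W)$. Encoder 2 quantizes $K^n$ to $W^n$. Encoder 1 knows $K^n$, so it finds the same codeword and quantizes $X^n$ conditionally on it \cite{WKA}.

For weights $\theta_1,\theta_2\ge0$ and $0<\mu<\lambda$, consider the cost
\begin{equation}\label{eq:cost}
\lambda R_1+(\lambda-\mu)R_2+\theta_1D_1+\theta_2D_2 .
\end{equation}
Put $\Psi(p)=\theta_1\Phi(p)+\theta_2\varphi(p(A_1))$ and $G=\Psi-\lambda H$. Since $I(X;W)=I(K;W)$, the cost of a two-stage scheme is
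\begin{equation}\label{eq:cost2}
\lambda H(p_t)-\mu h(t)+\E\big[\mu h(T)+G(p_{WU})\big].
\end{equation}
The first two terms do not depend on the scheme. Let $\check G$ be the lower convex envelope of $G$. Minimizing the expectation over $U$ gives $\E[\mu h(T)+\check G(p_T)]$.

The minimum of \eqref{eq:cost} over $\mathcal{RD}^i$ is attained at the corner where $U_2$ is decoded first, with $Q$ constant. It is therefore the minimum of \eqref{eq:cost2} over product schemes. By the support lemma, applied to one channel at a time, we may take $W$ binary and $U$ with at most $|\Y|$ values. We always do so, which makes the set of product schemes compact. We conclude that a universal measure has the following property.

\medskip
\noindent\textbf{Property (C).} \emph{For every nested source and all weights, some product scheme is optimal among all two-stage schemes.}
\medskip

In such a scheme, $T$ minimizes $\E[\mu h(T)+\check G(p_T)]$ subject to $\E T=t$, and a single channel $p(u|x)$ attains $\check G(p_T)$ at both values of $T$. From here through Section \ref{sec:faces}, all lemmas and propositions assume (C).

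\subsection{Three Lemmas}

The first lemma is elementary and does not need (C).

\begin{lemma}\label{lem:tangent}
Let $f$ be continuous on $[0,u]$, with $f(0)=0$ and $f(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Let $t>0$ be small enough. Suppose $T$ takes at most two values and minimizes $\E f(T)$ subject to $\E T=t$. Then its values are $0$ and a minimizer of $f(\tau)/\tau$.
\end{lemma}
\begin{proof}
Let $m=\min f(\tau)/\tau$. Then $f(\tau)\ge m\tau$, with equality only at $0$ and on a compact set not containing $0$. Take $t$ below that set.
\end{proof}

\begin{lemma}\label{lem:zero}
Suppose $\Psi\ge cH$ on $\Delta(A_0\cup A_1)$, where $c\ge0$. Let $Z$ be the set where equality holds, and let $0<\mu<1$. Among two-stage schemes with $p_{WU}\in Z$ almost surely, the maximum of
\[
H(X|W,U)-\mu H(K|W)
\]
is attained by a product scheme.
\end{lemma}
\begin{proof}
The set $Z$ contains the vertices, so the constraint can be met. Apply (C) with $c+\nu$ and $\mu\nu$ in place of $\lambda$ and $\mu$. The quantity minimized is then
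\[
\nu^{-1}\E(\Psi-cH)(p_{WU})-H(X|W,U)+\mu H(K|W).
\]
Its first term is nonnegative, and it vanishes for schemes meeting the constraint. Any limit point of the optimal product schemes as $\nu\downarrow0$ has the required properties.
\end{proof}

The third lemma converts (C) into a functional equation. It is proved in Appendix \ref{app:fe}.

\begin{lemma}\label{lem:fe}
Let $\varphi$ be the envelope on some edge, let $\lambda>0$, and put $g=\varphi-\lambda h$. Suppose an affine function $\ell\le g$ meets $g$ at exactly two points $t_0<t_1$, with $t_1<1$. If $t_0=0$, suppose also that $g(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Put $\gamma_i=t_i/(1-t_i)$. Then, for all disjoint $A_0,A_1$ and all $b\in\Delta(A_1)$,
\begin{equation}\label{eq:fe1}
\Phi(a+\gamma_1b)-\Phi(a+\gamma_0b)\quad\text{does not depend on }a\in\Delta(A_0).
\end{equation}
\end{lemma}

Informally, encoder 2 moves the posterior of $K$ to $t_0$ or $t_1$. If \eqref{eq:fe1} failed, encoder 1 would want to describe $X$ differently in the two cases.

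\section{Pairs of Letters}\label{sec:edges}

\begin{proposition}\label{prop:edge}
Let $|\Y|\ge4$. On each edge $\{x,z\}$, we have $\Phi=c_{xz}H$ for some $c_{xz}\ge0$.
\end{proposition}
\begin{proof}
Let $\varphi(\tau)=\Phi((1-\tau)e_x+\tau e_z)$, and let $y,v$ be two further letters. Suppose $\varphi/h$ is not constant. Choose $t^*\in(0,1)$ with $\varphi(t^*)/h(t^*)>\inf\varphi/h$, and let $\lambda$ range strictly between these two numbers.

The function $g_\lambda=\varphi-\lambda h$ vanishes at $0$ and $1$, is positive at $t^*$, and is negative somewhere. Let $\ell_\lambda$ be the line supporting its convex envelope at $t^*$. This line touches $g_\lambda$ on both sides of $t^*$, and it is not the zero line.

The value $\ell_\lambda(t^*)=\min_{\E T=t^*}\E g_\lambda(T)$ is concave in $\lambda$. Where it is differentiable, all minimizers have the same $\E h(T)$. Since $h$ is strictly concave, there are then only two contact points. Thus, for all but countably many $\lambda$, the contact set is a pair $t_0<t_1$ other than $\{0,1\}$.

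At an interior contact point, the concave function $\varphi$ is touched from below by the smooth function $\ell_\lambda+\lambda h$. It is therefore differentiable there. After exchanging $x$ and $z$ if necessary, one of the following two cases occurs.

\medskip
\noindent\textbf{Case 1: $0<t_0<t_1<1$ for at least two values of $\lambda$.}
Fix one such value. Lemma \ref{lem:fe} gives \eqref{eq:fe1}. Applied to the reversed edge, it also shows that
\begin{equation}\label{eq:fe2}
\gamma_1^{-1}\Phi(a+\gamma_1b)-\gamma_0^{-1}\Phi(a+\gamma_0b)\quad\text{does not depend on }b .
\end{equation}
Since $\gamma_0\ne\gamma_1$, these two relations imply that
\begin{equation}\label{eq:sep}
\Phi((1-t_1)a+t_1b)\ \text{ is a function of $a$ plus a function of $b$.}
\end{equation}

We next recover $\lambda$ from the behavior of $\Phi$ near the edge. Extend $\ell_\lambda$ to a linear function on $\mathbb R^{\Y}$, and put $F=\Phi-\lambda H-\ell_\lambda$. Entropy and linear functions satisfy \eqref{eq:fe1} and \eqref{eq:fe2}, so $F$ does too. At $q_i=(1-t_i)e_x+t_ie_z$, both $F$ and its derivative along the edge vanish. Define
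\[
m_i(s)=F\big(q_i+s(e_y-e_x)\big)/s .
\]
Replacing $e_x$ by $e_z$ in this displacement changes $m_i(s)$ by $o(1)$ as $s\downarrow0$. Indeed, the restrictions of $\Phi$ to lines parallel to the edge are concave and converge to $\varphi$. Their slopes near $t_i$ therefore converge to $\varphi'(t_i)$ \cite[Theorem 24.5]{Rock}.

Use \eqref{eq:fe1} with $A_0=\{x,y\}$, $A_1=\{z\}$, and use \eqref{eq:fe2} with $A_0=\{x\}$, $A_1=\{z,y\}$. They give
\[
m_0((1-t_0)s)=m_1((1-t_1)s),\qquad m_0(t_0s)=m_1(t_1s)+o(1).
\]
Hence $m_1(s\gamma_1/\gamma_0)=m_1(s)+o(1)$. Telescoping yields $m_1(s)=o(\log(1/s))$. In terms of $\Phi$,
\begin{equation}\label{eq:coef}
\Phi\big(q_1+s(e_y-e_x)\big)-\Phi(q_1)=(\lambda+o(1))\,s\log(1/s),
\end{equation}
and the same holds with $e_z$ in place of $e_x$.

Now take two values $\lambda\ne\lambda'$, with upper contact points $t_1$ and $t_1'$. These points differ by \eqref{eq:coef}, say $t_1>t_1'$. Let
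\[
p=(1-t_1)e_x+t_1'e_z+(t_1-t_1')e_v .
\]
Apply \eqref{eq:sep} at $t_1$ to the sets $\{x,y\},\{z,v\}$, and at $t_1'$ to the sets $\{x,v\},\{z,y\}$. With \eqref{eq:coef}, we obtain
\begin{align*}
\Phi(p+s(e_y-e_x))-\Phi(p)&=(\lambda+o(1))\,s\log(1/s),\\
\Phi(p+s(e_y-e_z))-\Phi(p)&=(\lambda'+o(1))\,s\log(1/s).
\end{align*}
Since $p(x),p(z)>0$, the bounded concave function $\Phi$ is Lipschitz in the direction $e_x-e_z$ near $p$. The left sides thus differ by $O(s)$, a contradiction.

\medskip
\noindent\textbf{Case 2: $t_0=0$ and $t_1<1$ for a set of $\lambda$ of positive outer measure.}
We may assume that this set has no largest element and that $t_1$ stays in a compact subset of $(0,1)$. If $\lambda<\lambda'$ both belong to the set, then $g_\lambda\ge\ell_{\lambda'}+(\lambda'-\lambda)h$. So the slope condition of Lemma \ref{lem:fe} holds. Since $\ell_\lambda(0)=0$, tangency at $t_1$ gives
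\begin{equation}\label{eq:intercept}
\varphi(t_1)-t_1\varphi'(t_1)=\lambda\log\frac1{1-t_1}.
\end{equation}

The derivative $\varphi'$ is locally Lipschitz on the set of points $t_1$. To see this, let $r<r'$ be two nearby such points and put $r''=2r'-r$. Contact from below gives $\varphi(r'')\ge\varphi(r)+\varphi'(r)(r''-r)-C(r''-r)^2$, with $C$ uniform. Concavity then gives
\[
\varphi'(r)\ge\varphi'(r')\ge\frac{\varphi(r'')-\varphi(r')}{r''-r'}\ge\varphi'(r)-4C(r'-r).
\]
By \eqref{eq:intercept}, $\lambda$ is a locally Lipschitz function of $t_1$. Hence the closure $\Sigma$ of the set of values $1-t_1$ has positive measure. By Lemma \ref{lem:fe} and continuity, for all $\sigma\in\Sigma$ and all disjoint $A_0,A_1$,
\begin{equation}\label{eq:rec}
\Phi(\sigma a+(1-\sigma)b)-\sigma\Phi(a)\quad\text{does not depend on }a .
\end{equation}

Take $\sigma<\sigma'$ in $\Sigma$ and $a\in\Delta(\{x,z\})$. Evaluate $\Phi$ at $\sigma a+(\sigma'-\sigma)e_y+(1-\sigma')e_v$ by \eqref{eq:rec} in two ways, with $A_0=\{x,z,y\}$ and with $A_0=\{x,z\}$. The comparison shows that, for $1-s=\sigma/\sigma'$,
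\begin{equation}\label{eq:rec2}
\Phi((1-s)a+se_y)=(1-s)\Phi(a)+s\,m(s),
\end{equation}
where $m(s)=\Phi((1-s)e_x+se_y)/s$. By Steinhaus's theorem, the difference set of $\log\Sigma$ contains a neighborhood of zero. So \eqref{eq:rec2} holds for all small $s>0$.

Finally, fix $\lambda$ in our set and put $\sigma=1-t_1$. Evaluate $\Phi$ at $(\sigma-s)e_x+se_y+t_1e_z$ by \eqref{eq:rec} with $A_0=\{x,y\}$, and also by \eqref{eq:rec2}. This gives
\[
s\,m(s/\sigma)+\varphi(t_1)=s\,m(s)+(1-s)\varphi\Big(\frac{t_1}{1-s}\Big).
\]
By \eqref{eq:intercept}, $m(s)-m(s/\sigma)\to\lambda\log(1/\sigma)$. Telescoping yields $m(s)/\log(1/s)\to\lambda$. This cannot hold for two values of $\lambda$.
\end{proof}

\section{The Whole Alphabet}\label{sec:faces}

In this section $A$ is a set of at least three letters, $z\in A$, $A_1=\{z\}$, and $A_0=A\setminus\{z\}$.

\subsection{A Lower Bound}

\begin{lemma}\label{lem:lower}
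If $\Psi\ge cH$ on the boundary of $\Delta(A)$, then $\Psi\ge cH$ on $\Delta(A)$.
\end{lemma}
\begin{proof}
Otherwise, there is $0<\lambda<c$ such that $G=\Psi-\lambda H$ is negative at some interior point. On the boundary, $G$ is positive except at the vertices.

Near a vertex $e_x$, split the mass $p(x)$ among the other letters in proportion to their masses. This writes $p$ as a sum of vectors supported on edges, and superadditivity gives $\Psi(p)\ge c\,h(p(x))$. Also $H(p)\le h(p(x))+(1-p(x))\log|A|$. Hence $G\ge0$ near every vertex. The set $\{G<0\}$ thus stays away from the boundary. It follows that $G(p)\ge-Cp(z)$ for some $C$, and the same bound holds for $\check G$.

Choose $a$ in the interior of $\Delta(A_0)$ so that $G(p_\tau)<0$ for some $\tau$. Choose $\mu$ so small that $f(\tau)=\mu h(\tau)+\check G(p_\tau)$ is negative there. By (C) and Lemma \ref{lem:tangent}, one channel $p(u|x)$ attains $\check G$ both at $a$ and at some $p_{t_1}$ with $\check G(p_{t_1})<0$.

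Since $\check G(a)=0$, all posteriors at $a$ are vertices. So the channel distinguishes the letters of $A_0$ perfectly. All its posteriors at $p_{t_1}$ then lie on edges, where $G\ge0$. This is a contradiction.
\end{proof}

\subsection{The Edge Constants Agree}

\begin{proposition}\label{prop:equal}
The constants $c_{xz}$ of Proposition \ref{prop:edge} are all equal.
\end{proposition}
\begin{proof}
Otherwise, some three letters can be labeled so that $c_{xz}\le c_{xy}$ and $c_{xz}<c_{yz}$. Put $A=\{x,y,z\}$, $c=c_{xy}$, and $\delta=c_{yz}-c_{xz}>0$. Place $Y_2$ on the edge $\{y,z\}$ and choose the weights so that
\[
\Psi(p)=\Phi(p)+(c_{xy}-c_{xz})h(p(z)).
\]
Then $\Psi=cH$ on the edges $\{x,y\}$ and $\{x,z\}$, while $\Psi=(c+\delta)H$ on $\{y,z\}$. Lemma \ref{lem:lower} gives $\Psi\ge cH$. Let $Z=\{\Psi=cH\}$.

We first show that, for $q\in Z$,
\begin{equation}\label{eq:omega}
H(q)-h(q(x))\le q(x)\,\omega(q(x)),
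\end{equation}
where $\omega$ is bounded and $\omega(0+)=0$. If $q(x)\to0$ in $Z$, then $q$ approaches $\{e_y,e_z\}$. By symmetry, consider $q$ near $e_y$, and put $\sigma=q(x)+q(z)$ and $\rho=q(z)/\sigma$. Splitting $q(y)$ proportionally gives $\Psi(q)\ge(c+\delta\rho)h(\sigma)$, whereas $H(q)=h(\sigma)+\sigma h(\rho)$. So either $\rho=0$ or $\delta\log(1/\sigma)\le c\log(e/\rho)$. Thus $q(z)=O(q(x)^{1+\delta'})$ for some $\delta'>0$, which proves \eqref{eq:omega}.

Apply Lemma \ref{lem:zero} with $a=se_x+(1-s)e_y$ and $\mu=s/2$, where $t$ is small and fixed and $s\downarrow0$. Put $N=1\{X=x\}$ and $\epsilon=\Pr(N=1)=(1-t)s$. The optimal product scheme minimizes
\[
J=\frac1\epsilon\big[I(N;W,U)-H(X|N,W,U)\big]+\frac{H(K|W)}{2(1-t)}.
\]

For a competitor, take any $W$. Let $U=X$ when $X\ne x$. When $X=x$, draw $U$ from the law of $X$ given $W$ and $X\ne x$. All posteriors lie on the two edges contained in $Z$, and $I(N;U|W)=H(X|N,W,U)=0$. As $s\downarrow0$, its value tends to
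\[
J_0(W)=D(P_{W|K=0}\|P_W)+\frac{H(K|W)}{2(1-t)}=\frac{\E f(T)}{2(1-t)}-\log(1-t),
\]
where $f(\tau)=(1-\tau)\log(1-\tau)-\tau\log\tau$. This function vanishes at $0$ and $1$ and is negative on $(1/2,1)$. By Lemma \ref{lem:tangent}, every binary minimizer of $J_0$ has $T\in\{0,t_1\}$ for some $t_1\in(0,1)$.

Now pass to a convergent subsequence of the optimal product schemes. Let $P$ be the law of $(W,U)$, and let $P_x$ be its law given $X=x$. We have $I(N;W,U)\ge\epsilon D(P_x\|P)$. By \eqref{eq:omega},
\[
H(X|N,W,U)\le\epsilon\sum_{w,u}P_x(w,u)\,\omega\Big(\frac{\epsilon P_x(w,u)}{P(w,u)}\Big).
\]
Since $J$ is bounded above, $D(P_x\|P)$ is bounded. So $P_x\ll P$ in the limit, and the last sum tends to zero. In particular, $(W,U)$ determines $K$ in the limit.

Let $V_x,V_y,V_z$ be the rows of the limiting channel $p(u|\cdot)$. Lower semicontinuity and the chain rule for divergence give
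\[
J_0(W)+\E\big[D\big(V_x\,\|\,(1-T)V_y+TV_z\big)\,\big|\,K=0\big]\le\min J_0 .
\]
Thus $W$ minimizes $J_0$, and $V_x=(1-T)V_y+TV_z$ at both $T=0$ and $T=t_1$. This forces $V_y=V_z$. Then $(W,U)$ does not determine $K$ when $T=t_1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Propositions \ref{prop:edge} and \ref{prop:equal} give $\Phi=cH$ on the edges. Apply Lemma \ref{lem:lower} with $\Psi=\Phi$, by induction on $|A|$.
\end{proof}

\subsection{Equality for Regular Measures}

Suppose $\Phi\ne cH$, and let $A$ be a minimal set such that $\Phi\ne cH$ on $\Delta(A)$. Then $|A|\ge3$, and
\[
Z=\{p\in\Delta(A):\Phi(p)=cH(p)\}
\]
contains the boundary of $\Delta(A)$. Let $Z^\circ$ be the part of $Z$ in the interior of $\Delta(A)$. Let $\Omega$ be the interior of $\Delta(A_0)$ with the closure of $Z^\circ$ removed.

\begin{lemma}\label{lem:omega}
No connected component of $\Omega$ accumulates at the boundary of $\Delta(A_0)$.
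\end{lemma}
\begin{proof}
The proof uses only that $Z$ is closed, contains the boundary of $\Delta(A)$, and satisfies the conclusion of Lemma \ref{lem:zero}.

For $X\sim p$, let $M(p)$ be the maximum of $H(X|U)$ over channels with all posteriors in $Z$. The function $M$ is concave and upper semicontinuous on a simplex, hence continuous. It equals $H$ on $Z$. Fix $a\in\Omega$ and define
\[
r(\tau)=M(p_\tau)-(1-\tau)H(a).
\]
Let $u=u(a)$ be the least $\tau>0$ with $p_\tau\in Z$. It is bounded away from zero, locally uniformly on $\Omega$. Put $B(a)=h(u)/u$.

First, $r(\tau)\le C\tau$ for some $C$. Indeed, for $q=(1-\tau')a'+\tau'e_z$,
\[
H(q)-\sum_{x\in A_0}q(x)\log\frac1{a(x)}=h(\tau')-(1-\tau')D(a'\|a).
\]
Points of $Z$ with $\tau'>0$ stay away from $a$. So on $Z$ the right side is nonpositive for small $\tau'$, and it is at most $C\tau'$ throughout. Averaging over the posteriors gives the bound.

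Apply Lemma \ref{lem:zero}, and then Lemma \ref{lem:tangent} to $\mu h-r$. We obtain one channel that attains $M$ both at $a$ and at $p_{t_1}$, where $t_1$ maximizes $(r(\tau)-\mu h(\tau))/\tau$. Since $M(a)=H(a)$, this channel has the same row for all letters of $A_0$. Its posteriors at $p_{t_1}$ are therefore points $p_{\tau'}\in Z$, so $\tau'=0$ or $\tau'\ge u$. As $h(\tau')/\tau'$ is decreasing, $r(t_1)\le B(a)t_1$.

Hence $r(\tau)-\mu h(\tau)\le B(a)\tau$ for all $\tau$. Let $\mu\downarrow0$. Since $r$ is concave with $r(0)=0$ and $r(u)=h(u)$, we get
\begin{equation}\label{eq:linear}
M(p_\tau)=(1-\tau)H(a)+B(a)\tau,\qquad 0\le\tau\le u(a).
\end{equation}

In homogeneous form, $M(a+\gamma e_z)=H(a)+B(a)\gamma$ for small $\gamma>0$. For a small vector $\xi$ parallel to $\Delta(A_0)$, apply midpoint concavity to $a+\xi+2\gamma e_z$ and $a-\xi$. With $\gamma$ fixed, this gives $B(a+\xi)-B(a)\le O(|\xi|^2)$, locally uniformly. So $B$, and with it $u$, is constant on each component of $\Omega$.

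If a component accumulated at a boundary point $a^*$, then \eqref{eq:linear} would hold at $a^*$ by continuity. But the whole segment from $a^*$ to $e_z$ lies in $Z$, so $M=(1-\tau)H(a^*)+h(\tau)$ on it. This is not affine on $[0,u]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Logarithmic measures are universal by \cite{CW}. Suppose that $d$ is regular and satisfies (C), and that $\Phi\ne cH$.

In case (a) of Definition \ref{def:reg}, $\Phi-c_0H$ is $O(\tau)$ along an edge as $\tau\downarrow0$. Hence $c=c_0$. The function $\Phi-cH$ is then concave, nonnegative, and not identically zero on $\Delta(A)$. It is therefore positive in the interior. So $\Omega$ is the whole interior of $\Delta(A_0)$, contrary to Lemma \ref{lem:omega}.

For case (b), we use that the real exponential field is o-minimal \cite{Wilkie}. In such a structure, a definable set has finitely many connected components. Also, a nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ \cite[Chapters 3 and 4]{vdD}. By analyticity, $Z^\circ$ has empty interior, so $\dim Z^\circ\le|A|-2$. Its closure thus meets $\Delta(A_0)$ in a set of dimension at most $|A|-3$, whereas $\dim\Delta(A_0)=|A|-2$. So $\Omega$ is dense in $\Delta(A_0)$ and has finitely many components. One of them accumulates at the boundary, again contrary to Lemma \ref{lem:omega}.

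Thus a regular measure that is not logarithmic violates (C), and so it is not universal. Appendix \ref{app:strong} derives the remaining two assertions from the failure of (C).
\end{proof}

\subsection{Examples}\label{sec:example}

On four or more letters, Theorem \ref{thm:general} alone shows that none of the following is universal:
\begin{itemize}
\item Hamming distortion, squared or absolute error on real letters, and the Brier score. Their envelopes are nonzero and Lipschitz on the edges.
\item The losses with envelope $\frac{\alpha}{\alpha-1}(1-\|p\|_\alpha)$, for $0<\alpha\ne1$.
\item Logarithmic loss plus $\epsilon$ times Hamming distortion, for any $\epsilon>0$.
\item Logarithmic loss on a function of the source that is neither constant nor injective. Here the edge constants differ.
\end{itemize}

Any measure left undecided has an envelope that equals $cH$ on all edges, is at least $cH$ everywhere, and is not regular. An example is
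\[
\Phi=H+\epsilon\max\{H-h_0,0\}^3,\qquad\log(|\Y|-1)<h_0<\log|\Y|,
\]
with $\epsilon$ small enough that $\Phi$ is concave. We do not determine whether such measures are universal.

\section{Side Information at the Decoder}\label{sec:side}

Now let the decoder also observe $S^n$, where $(Y_1,Y_2,S)$ is i.i.d.\ and $S$ has an arbitrary finite alphabet. In the corresponding Berger-Tung bound \cite{Gastpar}, the mutual informations and posteriors of Section \ref{sec:def} are also conditioned on $S$.

\begin{theorem}\label{thm:side}
Let $|\Y|\ge4$, and let $d$ be any distortion measure with a finite continuous envelope. The Berger-Tung bound is tight for every $p(y_1,y_2,s)$ if and only if $d$ is logarithmic.
\end{theorem}
\begin{proof}
For sufficiency it is enough to treat logarithmic loss, and we follow the coupling in \cite{CW}. Let $\iota\in\{1,2\}$ be independent of the source and equal to $1$ with probability $\theta$. Given $X=(Y_\iota,\iota,S)$, the observations $Y_1,Y_2,S$ are independent. A code with distortions $D_1,D_2$ gives a three-encoder CEO code for $X$, in which the third encoder sends $S$. Its loss is at most $h(\theta)+\theta D_1+(1-\theta)D_2$.

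The $m$-encoder CEO theorem of \cite{CW} says that the Berger-Tung bound is tight for this CEO problem. Replacing its third auxiliary by $S$ increases neither the loss nor the bounds on $R_1$, $R_2$, and $R_1+R_2$. So some point of the Berger-Tung region has the same rates and no larger value of $\theta D_1+(1-\theta)D_2$. This holds for every $\theta\in[0,1]$. As the region is closed and convex, the bound is tight.

For necessity, constant $S$ gives Theorem \ref{thm:general}. Suppose $\psi=\Phi-cH$ is not identically zero, and take a minimal $A$ as above. We claim that the conclusion of Lemma \ref{lem:zero} holds with $Z$ equal to the boundary of $\Delta(A)$. The proof of Lemma \ref{lem:omega} then gives a contradiction, since $Z^\circ$ is empty.

Let $p$ be an interior point of $\Delta(A)$, and let $v_1,v_2,\dots$ be dense in the interior. With probability $1-1/N$, let $S=0$ and $X\sim p$. For $1\le j\le N$, with probability $1/N^2$ let $S=j$ and $X\sim v_j$. With binning, a two-stage scheme achieves $R_2=I(K;W|S)$ and $R_1=I(X;U|W,S)$, as in \cite{SM}. Its cost is the average of \eqref{eq:cost2} over these priors. By hypothesis, a product scheme is optimal.

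A two-stage scheme whose posteriors at $p$ lie on the boundary has the same property at every prior. Take the limit $\nu\downarrow0$ from the proof of Lemma \ref{lem:zero}. We obtain a product scheme with $\E\psi(p_{WU})=0$ at each of $v_1,\dots,v_N$. At $p$, its objective is at least that of every such two-stage scheme, up to $O(1/N)$.

Now take a limit point as $N\to\infty$. It satisfies $\E\psi(p_{WU})=0$ at every prior. If some outcome $(w,u)$ had positive probability under every letter of $A$, a suitable prior would place its posterior where $\psi>0$. So all posteriors lie on the boundary, which proves the claim.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

For regular measures on four or more letters, used at both terminals, logarithmic loss gives the only theorem of its kind. A complete solution under any other such measure needs an achievability scheme beyond every finite-letter Berger-Tung bound.

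Three cases remain open: alphabets of two or three letters, different measures at the two terminals, and the irregular envelopes of Section \ref{sec:example} without side information. The fourth letter was used only in Proposition \ref{prop:edge}. Binary alphabets would need a different method, because a binary pair with a nontrivial common component consists of two copies of one source.

\appendix

\section{Proof of Lemma \ref{lem:fe}}\label{app:fe}

The concave functions $(a,b)\mapsto\Phi((1-t_i)a+t_ib)$ are locally Lipschitz, and almost everywhere differentiable, on the product of the two open faces. Fix $(a,b)$ where both are differentiable. Write the gradients as $((1-t_i)\alpha_i,\,t_i\beta_i)$, where $\alpha_i$ has mean zero under $a$ and $\beta_i$ has mean zero under $b$. If $t_0=0$, put $\beta_0=0$. It suffices to prove $\alpha_0=\alpha_1$, since \eqref{eq:fe1} then follows by integration and continuity.

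Suppose $\alpha_0\ne\alpha_1$. We apply (C) with $\theta_1=\eta$, $\theta_2=1$, and $\mu=\kappa\eta^2$, where $\kappa>0$ is fixed and $\eta\downarrow0$.

\subsection{A Pointwise Estimate}

Put $g_\eta(\tau)=g(\tau)+\eta\Phi(p_\tau)$. Let $\ell_\eta$ be a line supporting the convex envelope of $g_\eta$ at $(t_0+t_1)/2$. Then $\ell_\eta\to\ell$, and $\ell_\eta$ touches $g_\eta$ at points $t_i^\eta\to t_i$. If $t_0=0$, then $t_0^\eta=0$ for small $\eta$, because $g(\tau)/\tau\to\infty$ and $\Phi(p_\tau)\ge(1-\tau)\Phi(a)$.

Write a general distribution on $A_0\cup A_1$ as $p=(1-\tau)a'+\tau b'$. For $L>0$, define
\begin{align*}
\Gamma_L(p)={}&(g_\eta-\ell_\eta)(\tau)+\eta\big[\Phi(p)-\Phi(p_\tau)\big]\\
&+L(1-\tau)D(a'\|a)+\lambda\tau D(b'\|b).
\end{align*}
The difference $G-\Gamma_\lambda$ is linear in $p$. Optimal schemes therefore minimize
\begin{equation}\label{eq:scaled}
\eta^{-2}\,\E\,\Gamma_\lambda(p_{WU})+\kappa\,\E h(T).
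\end{equation}

Fix vectors $\xi$ and $\zeta$ with mean zero under $a$ and $b$, respectively, and put
\[
\tilde\Gamma_L=\Gamma_L-\eta(1-\tau)\langle\xi,a'-a\rangle-\eta\tau\langle\zeta,b'-b\rangle .
\]
The subtracted terms average to zero over any decomposition of a point $p_T$. We claim that $\tilde\Gamma_L\ge-C\eta^2$ everywhere for small $\eta$. We also claim that, as $\eta\to0$ and $\tau\to t_i$, uniformly in $a'$ and $b'$,
\begin{equation}\label{eq:pointwise}
\liminf\eta^{-2}\tilde\Gamma_L(p)\ge-\frac{(1-t_i)\|\alpha_i-\xi\|_a^2}{2L}-\frac{t_i\|\beta_i-\zeta\|_b^2}{2\lambda}.
\end{equation}
Here $\|\cdot\|_a$ and $\|\cdot\|_b$ are the $L^2(a)$ and $L^2(b)$ norms. There are three ranges of $\tau$.
\begin{itemize}
\item Away from $t_0$ and $t_1$, the first term of $\Gamma_L$ is bounded below by a positive constant. All negative terms are $O(\eta)$.
\item Near an interior $t_i$, concavity and boundedness give
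\[
\Phi(p)-\Phi(p_\tau)\ge-C(|a'-a|+|b'-b|).
\]
By Pinsker's inequality, $\tilde\Gamma_L\ge-C'\eta^2$, and only displacements of size $O(\eta)$ can make it negative. For these, convergence of supergradients \cite[Theorem 24.5]{Rock} gives
\[
\Phi(p)-\Phi(p_\tau)=(1-t_i)\langle\alpha_i,a'-a\rangle+t_i\langle\beta_i,b'-b\rangle+o(\eta).
\]
Expanding the divergences to second order and completing squares gives \eqref{eq:pointwise}.
\item Near $t_0=0$, use $\Phi(p)\ge(1-\tau)\Phi(a')$ and $\ell_\eta(0)=\eta\Phi(a)$. Since $g(\tau)/\tau\to\infty$, for small $\tau$ we get
\[
\tilde\Gamma_L\ge(1-\tau)\Big(\eta\big[\Phi(a')-\Phi(a)-\langle\xi,a'-a\rangle\big]+LD(a'\|a)\Big).
\]
The preceding argument now applies to $a'$ alone.
\end{itemize}

\subsection{The Limiting Problem}

For $\tau\in[t_0,t_1]$, let $\pi_0,\pi_1$ be the weights with $\pi_0t_0+\pi_1t_1=\tau$ and $\pi_0+\pi_1=1$. Define
\begin{align*}
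V_L(\tau)&=\min_{\xi,\zeta}\sum_{i=0}^1\pi_i\Big[\frac{(1-t_i)\|\alpha_i-\xi\|_a^2}{2L}+\frac{t_i\|\beta_i-\zeta\|_b^2}{2\lambda}\Big]\\
&=(\tau-t_0)(t_1-\tau)\Big[\frac{k_0}{L(1-\tau)}+\frac{k_1}{\tau}\Big].
\end{align*}
The minimizing $\xi,\zeta$ are weighted means. We have $k_0>0$ and $k_1\ge0$, and $k_1=0$ if $t_0=0$.

Fix $t\in(t_0,t_1)$. Take any $T$ with mean $t$ and finitely many values, all in $(t_0,t_1)$. A two-stage scheme can split each $p_T$ into two posteriors with $\tau=t_i^\eta$ and
\[
a'=a\big(1-\eta(\alpha_i-\xi)/\lambda\big),\qquad b'=b\big(1-\eta(\beta_i-\zeta)/\lambda\big),
\]
where products are taken coordinatewise. Here $\xi,\zeta$ are the weighted means that make the posteriors average to $p_T$. The value \eqref{eq:scaled} of this scheme tends to $\E[\kappa h(T)-V_\lambda(T)]$. By continuity, the upper limit of the optimal values is at most the convex envelope of $\kappa h-V_\lambda$ on $[t_0,t_1]$, evaluated at $t$.

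Now take a convergent subsequence of optimal product schemes. Their values \eqref{eq:scaled} are bounded above, so in the limit $\Pr(K=1|W,U)\in\{t_0,t_1\}$ almost surely. Outcomes whose probability tends to zero contribute at least $-o(\eta^2)$ to $\E\tilde\Gamma_L$. Consider a value $w$ with positive limiting probability, and let $T_w$ be its limiting posterior. Averaging \eqref{eq:pointwise} gives
\begin{equation}\label{eq:cond}
\liminf\eta^{-2}\,\E[\Gamma_L(p_{WU})\,|\,W=w]\ge-V_L(T_w).
\end{equation}
Comparing the two bounds yields two conclusions. The limiting $T$ minimizes $\E[\kappa h(T)-V_\lambda(T)]$ among variables in $[t_0,t_1]$ with mean $t$. Also, for $L=\lambda$, \eqref{eq:cond} holds with equality and with an ordinary limit.

\subsection{The Contradiction}

Let $\tilde h$ be $h$ minus its chord over $[t_0,t_1]$.

\medskip
\noindent\textbf{Case $t_0>0$.}
In the limit, $W$ and $U$ are independent given $K$. Their joint likelihood ratio for $K$ takes two finite positive values. A product of two independent, nonconstant positive variables takes at least three values. So one of $W,U$ is independent of $K$, which means that $T=t$ or $T\in\{t_0,t_1\}$.

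This holds for every $t$ and $\kappa$. Hence $\min\{\kappa\tilde h-V_\lambda,0\}$ is the convex envelope of $\kappa\tilde h-V_\lambda$, for every $\kappa>0$. A nonpositive convex function cannot vanish at one interior point and be negative at another. So $V_\lambda/\tilde h$ is constant. This is impossible, because $V_\lambda$ is a nonzero rational function and $\tilde h$ is not rational.

\medskip
\noindent\textbf{Case $t_0=0$.}
Choose $\kappa$ so that $\kappa\tilde h-V_\lambda$ is negative somewhere, and take $t$ small. By Lemma \ref{lem:tangent}, the limiting $T$ takes the values $0$ and $t'$, with $V_\lambda(t')>0$.

Let $I_\eta=I(X;U|K=0)$. In a product scheme, further conditioning on $W=w$ does not change this quantity. Therefore
\[
\E[\Gamma_L-\Gamma_\lambda\,|\,W=w]=(L-\lambda)\Pr(K=0|W=w)\,I_\eta .
\]
At $T_w=0$ we have $V_L(0)=0$, and \eqref{eq:cond} with $L=\lambda/2$ gives $I_\eta=o(\eta^2)$. At $T_w=t'$, \eqref{eq:cond} with $L=2\lambda$ then gives
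\[
V_\lambda(t')\le V_{2\lambda}(t')=V_\lambda(t')/2,
\]
a contradiction. \qed

\section{Finite-Letter Extensions and Full-Support Sources}\label{app:strong}

Suppose (C) fails for some nested source and some weights. Let $L_{\rm prod}>L_{\rm two}$ be the optimal product and two-stage costs.

Consider a $k$-letter Berger-Tung scheme, in which $W$ is generated from $K^k$ and $U$ from $X^k$. Put $W_j=(W,X^{j-1})$. Then $W_j\leftrightarrow K_j\leftrightarrow X_j$ is a Markov chain, and
\[
I(K^k;W)=\sum_{j}I(K_j;W_j),\qquad I(X^k;U|W)=\sum_jI(X_j;U|W_j).
\]
By concavity, giving $X^{j-1}$ to the decoder cannot increase the $j$th distortion. So the cost is at least the average of $k$ two-stage costs. Conditionally on $X^{k-1}$, the last of these schemes is a product scheme. The cost is therefore at least
\[
\frac{(k-1)L_{\rm two}+L_{\rm prod}}{k}>L_{\rm two},
\]
and the $k$-letter extension is not tight.

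Finally, regard the minima of \eqref{eq:cost} over the two regions as functions of the source. The minimum over $\mathcal{RD}^i$ is continuous, since it minimizes a continuous function over a fixed compact set of channels. The minimum over $\mathcal{RD}^\star$ is upper semicontinuous. Indeed, it is an infimum over encoders of costs which, under optimal decoding, are continuous in the source. The strict gap thus persists in a neighborhood of the nested source, and this neighborhood contains an open set of full-support sources. A continuity argument of this kind also appears in \cite{WKA}. \qed

\end{document}
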